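\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{H\hspace{-3pt}}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\barS}{\overline{S}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\ps}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\argmax}{argmax}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}

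\title{Stochastic Approximation Proximal-Gradient\\ without Time-Scale Separation\\ for Penalized Latent Variable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Stochastic Approximation Proximal-Gradient algorithm (SAPG) maximizes a penalized likelihood whose gradient contains an intractable expectation. It uses a step size $\gamma_n\propto n^{-\alpha}$ for the parameter and a weight $\delta_n\propto n^{-\beta}$ for averaging the Monte Carlo draws. For a concave log-likelihood, Fort, Ollier and Samson proved almost-sure convergence when $(1+\beta)/2<\alpha\leq1$, so that the parameter moves much more slowly than the average. We show that latent variable models from the exponential family need no relation between the two speeds. For $\alpha,\beta\in[0,1]$, the iterates approach the set of maximizers as soon as $\max(\alpha,\beta)>1/2$. Under a rank condition on the complete model, which is not needed if $\beta\leq\alpha$, they converge to a single maximizer, and the threshold $1/2$ is optimal. In particular SAPG converges with a constant step size and one Markov chain Monte Carlo draw per iteration. Without the latent structure, convergence holds when $\alpha>1/2$ and $\lim_n\gamma_n/\delta_n$ is below an explicit constant, and can fail above it. The maximizer need not be unique and no growth condition is assumed.
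\end{abstract}

\section{Introduction}
This paper deals with the numerical solution of
\begin{equation}\label{eq:problem}
\argmax_{\theta\in\Theta}F(\theta),\qquad F:=\ell-g,
\end{equation}
in the following setting.
\begin{assumption}\label{H1}
$g:\rset^d\to[0,+\infty]$ is a proper, convex and lower semi-continuous function, with domain $\Theta:=\{g<\infty\}$.
\end{assumption}
\begin{assumption}\label{H2}
$\ell$ is finite and of class $C^1$ on $\Theta$, and
\[
\nabla\ell(\theta)=\nabla\phi(\theta)+\Psi(\theta)\barS(\theta),\qquad \barS(\theta):=\int_{\mathsf Z}S(z)\,\pi_\theta(z)\,\nu(\rmd z),
\]
where $\nabla\phi(\theta)\in\rset^d$, $\Psi(\theta)\in\rset^{d\times q}$ and $S(z)\in\rset^q$ can be evaluated, and $\pi_\theta\,\rmd\nu$ is a probability measure.
\end{assumption}
The main example is the log-likelihood of a latent variable model, such as a mixed model, whose complete likelihood is in the exponential family:
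\begin{equation}\label{eq:latent}
\ell(\theta)=\phi(\theta)+\A(\psi(\theta)),\qquad \A(\eta):=\log\int_{\mathsf Z}\exp\ps{S(z)}{\eta}\,\nu(\rmd z).
\end{equation}
Here $\Psi$ is the transposed Jacobian of $\psi$, the density $\pi_\theta\propto\exp\ps{S}{\psi(\theta)}$ is the posterior of the latent variables, and $g$ is a penalty. The expectation $\barS$ is usually accessible only through Markov chain Monte Carlo (MCMC).

\bigskip

The SAPG algorithm of \citet{FOS}, recalled in Section~\ref{sec:algo}, tracks $\barS(\theta_n)$ by a running average with weights $\delta_n$ and updates $\theta_n$ by a proximal-gradient step of size $\gamma_n$. Their Theorem~6 gives almost-sure convergence to a maximizer when $\ell$ is concave. For $\gamma_n\propto n^{-\alpha}$ and $\delta_n\propto n^{-\beta}$, it requires
\begin{equation}\label{eq:old}
(1+\beta)/2<\alpha\leq1,
\end{equation}
that is, $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2/\delta_n<\infty$.

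The same separation of the time scales appears in \citet{WFL} for convex compositional problems. \citet{GRW} work with a single time scale, for another algorithm, and prove stationarity. The differential inclusion method of \citet{MMM} gives convergence to the stationary set for vanishing steps. Convergence of the iterates of proximal methods without a running average is proved by \citet{AFM} and \citet{Mad} in the convex case, and by \citet{QJM} for definable objectives. With a fixed batch size, these results also use vanishing steps. The analyses of SAEM by \citet{DLM} and \citet{KL} rely on an exact, smooth and unpenalized M-step. We know of no convergence result for SAPG in which $\gamma_n/\delta_n$ is unbounded.

Our results are stated in Section~\ref{sec:cvg}. The main one, Theorem~\ref{th:latent}, concerns the models \eqref{eq:latent}. It replaces \eqref{eq:old} with
\begin{equation}\label{eq:new}
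\max(\alpha,\beta)>1/2,\qquad \alpha,\beta\in[0,1].
\end{equation}
Only the smaller of $\gamma_n$ and $\delta_n$ has to decrease, and it can be either of them. The case $\alpha=0$ is a constant step size with a fixed batch size and biased draws. Theorem~\ref{th:general} covers all the problems of \citet{FOS}, latent or not, when the ratio $\gamma_n/\delta_n$ is below an explicit constant. Both theorems dispense with their regularity assumption on the proximal map.

Section~\ref{sec:ex} shows that \eqref{eq:new} is optimal and that the bound on the ratio cannot be raised without the latent structure. It also applies the results to mixed models. All proofs are in the Appendix.

\section{The Stochastic Approximation Proximal-Gradient algorithm}\label{sec:algo}
\subsection{Definition}
Let $\Prox_{\gamma,g}(\theta):=\argmin_{\theta'}\{g(\theta')+\|\theta'-\theta\|^2/(2\gamma)\}$, and let $P_\theta$ be a Markov kernel which leaves $\pi_\theta\rmd\nu$ invariant. Fix $\theta_0\in\Theta$, $S_0\in\rset^q$ and $Z_{0,0}\in\mathsf Z$. At iteration $n\geq1$, SAPG draws $Z_{j,n-1}\sim P_{\theta_{n-1}}(Z_{j-1,n-1},\cdot)$ for $j=1,\dots,m_n$, sets $Z_{0,n}:=Z_{m_n,n-1}$, and computes
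\begin{align}
S_n&=(1-\delta_n)S_{n-1}+\delta_nS^{\mathrm{mc}}_n,\qquad S_n^{\mathrm{mc}}:=\frac1{m_n}\sum_{j=1}^{m_n}S(Z_{j,n-1}),\label{eq:S}\\
\theta_n&=\Prox_{\gamma_n,g}\big(\theta_{n-1}+\gamma_n\{\nabla\phi(\theta_{n-1})+\Psi(\theta_{n-1})S_n\}\big).\label{eq:theta}
\end{align}
Let $\F_n$ be generated by the draws of the first $n$ iterations. We speak of the \emph{unbiased case} when $\PE[S_n^{\mathrm{mc}}\vert\F_{n-1}]=\barS(\theta_{n-1})$ for all $n$, and of the \emph{biased case} otherwise.

\subsection{Case of latent variable models}
The average $S_n$ lags behind $\barS(\theta_n)$. Informally, for slow motions this lag multiplies the increments of $\theta_n$ by the inverse of
\[
I+(\gamma_n/\delta_n)\,\Psi(\theta)\,\mathrm{D}\barS(\theta),
\]
where $\mathrm D\barS$ is the Jacobian of $\barS$. Condition \eqref{eq:old} makes the effect of the lag summable. We treat it instead as a change of metric.

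For the model \eqref{eq:latent}, $\Psi\,\mathrm D\barS=\Psi\operatorname{Cov}_{\pi_\theta}(S)\Psi'$ is the missing information matrix. It is nonnegative, so the metric stays positive for every ratio. Under H\ref{H2} alone, positivity is only guaranteed for small ratios. This explains the difference between our two theorems.

\section{Convergence of SAPG}\label{sec:cvg}
The next two assumptions are those of \citet{FOS}, without their condition H3d) on the proximal map.
\begin{assumption}\label{H3}
$\Theta$ is bounded, $\ell$ is concave on $\Theta$, and $\nabla\phi$, $\Psi$, $\barS$ are Lipschitz on $\Theta$.
\end{assumption}
The function $f:=\sup_\Theta F-F$, extended by $+\infty$ outside $\Theta$, is then convex with compact sublevel sets. Hence $\calL:=\argmax_\Theta F=\{f=0\}$ is non-empty, convex and compact.

For $W\geq1$, write $|h|_W:=\sup\|h\|/W$ for a function and $\|\mu\|_W:=\sup_{|h|_W\leq1}|\int h\,\rmd\mu|$ for a signed measure.
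\begin{assumption}\label{H4}
There are $W:\mathsf Z\to[1,\infty)$, $\varrho\in(0,1)$ and $C_W<\infty$ such that $|S|_{\sqrt W}<\infty$ and $P_\theta W\leq\varrho W+C_W$ for $\theta\in\Theta$. In the biased case, there is also $C$ such that for all $\theta,\theta'\in\Theta$, $z\in\mathsf Z$ and $n\geq0$,
\begin{gather*}
\|P^n_\theta(z,\cdot)-\pi_\theta\|_W\leq C\varrho^nW(z),\\
\|\pi_\theta-\pi_{\theta'}\|_{\sqrt W}+W(z)^{-1/2}\|P_\theta(z,\cdot)-P_{\theta'}(z,\cdot)\|_{\sqrt W}\leq C\|\theta-\theta'\|.
\end{gather*}
\end{assumption}
Set $s_{\max}:=1+|S|_{\sqrt W}\sqrt{C_W}/(1-\sqrt\varrho)$. Let $L>0$ be a common Lipschitz constant on $\Theta$ of $\nabla\ell$ and of the maps $\nabla\phi+\Psi s$ with $\|s\|\leq s_{\max}$.
\begin{assumption}\label{H5}
$\gamma_n>0$ and $\delta_n\in(0,1)$. From some rank on, $\gamma_n\leq1/L$, the sequences $\gamma_n$, $\delta_n$, $1/m_n$ are non-increasing, and $\gamma_n/\delta_n$ is monotone. Moreover, for some $a>1/2$,
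\[
\sum_n\min(\gamma_n,\delta_n)=+\infty,\qquad \min(\gamma_n,\delta_n)=O(n^{-a}).
\]
\end{assumption}
For $\gamma_n=\gamma_\star n^{-\alpha}$, $\delta_n=\delta_\star n^{-\beta}$ and a constant batch size, H\ref{H5} is condition \eqref{eq:new}, together with $\gamma_\star\leq1/L$ if $\alpha=0$.

\bigskip

The proof of \citet{FOS} rests on a criterion of \citet{AFM}, which makes the Euclidean distance to each maximizer almost decreasing. That argument does not accommodate a change of metric. We use the following deterministic criterion instead.

Write $\Delta x_n:=x_n-x_{n-1}$. The $p$-variation of a sequence on an interval $I$ of integers is
\[
[x]_{p,I}:=\sup\Big\{\Big(\sum_i\|x_{n_i}-x_{n_{i-1}}\|^p\Big)^{1/p}:\ n_0<n_1<\cdots<n_k\text{ in }I\Big\},
\]
and $[x]_p:=[x]_{p,\mathbb N}$. A sequence of finite $p$-variation is convergent.

\begin{proposition}\label{prop:core}
Assume H\ref{H1} to H\ref{H3}. Let $\vartheta_n\in\Theta$, $w_n,U'_n\in\rset^d$, $U_n\in\rset^q$ and $\lambda_n,\mu_n,\omega_n\geq0$. Suppose that there are $p_0\in(1,2)$ and $c_0,C_0>0$ such that, for all $n$ and all $\theta\in\Theta$:
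\begin{enumerate}[(C1)]
\item $w_n=-\lambda_{n-1}\Delta\vartheta_n-\mu_{n-1}\Psi(\vartheta_{n-1})\Delta\barS(\vartheta_n)+\Psi(\vartheta_{n-1})\Delta U_n+\Delta U'_n$;
\item $\|\Delta\vartheta_n\|\leq\omega_n$, and $\ps{w_n}{\vartheta_n-\theta}\geq-\omega_n^2$ if $f(\theta)\leq f(\vartheta_n)$;
\item with $x:=\theta-\vartheta_n$,
\[
\lambda_n\|x\|^2+\mu_n\ps{\Psi(\vartheta_n)\{\barS(\theta)-\barS(\vartheta_n)\}}{x}\geq c_0\|x\|^2-C_0\|x\|^3;
\]
\item $\sum_n\omega_n^{p_0}<\infty$ and $[(\lambda,\mu,U,U')]_{p_0}<\infty$.
\end{enumerate}
Then $[\vartheta]_p<\infty$ for every $p\in(p_0,2)$.
\end{proposition}
The proof is in Appendix~\ref{app:core}. We first apply it without any latent structure. Let $\psi_\star>0$ be an upper bound of $\|\Psi\|$ on $\Theta$, let $L_S>0$ be a Lipschitz constant of $\barS$, and set $\kappa:=\psi_\star L_S$.

\begin{theorem}\label{th:general}
Assume H\ref{H1} to H\ref{H5}, and that $\gamma_n/\delta_n$ is eventually non-increasing with $\lim_n\gamma_n/\delta_n<1/\kappa$. Then $\theta_n$ converges almost surely to a point of $\calL$.
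\end{theorem}
The proof is in Appendix~\ref{app:general}. For polynomial sequences, this covers $\beta<\alpha$ with $\alpha\in(1/2,1]$. It also covers $\beta=\alpha\in(1/2,1]$ when $\kappa\gamma_\star<\delta_\star$.

Our main result removes the restriction on the ratio for latent variable models.
\begin{assumption}\label{H6}
$\ell$, $\Psi$ and $\pi_\theta$ come from a model \eqref{eq:latent}. The closure of $\psi(\Theta)$ lies in the interior of $\{\A<\infty\}$, and no affine hyperplane contains $S(z)$ for $\nu$-almost every $z$.
\end{assumption}
The last condition is the usual minimality of the representation, obtained by removing redundant components of $S$.

\begin{theorem}\label{th:latent}
Assume H\ref{H1} to H\ref{H6}. Then $\dist(\theta_n,\calL)\to0$ almost surely. Moreover, $\theta_n$ converges almost surely to a point of $\calL$ in each of the following cases:
\begin{enumerate}[a)]
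\item $\sup_n\gamma_n/\delta_n<\infty$;
\item $\Psi(\theta)$ has rank $d$ at every $\theta\in\calL$;
\item $\calL$ is a single point.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:latent}. Condition b) says that the natural parameter of the \emph{complete} model determines $\theta$ locally. It puts no curvature condition on the observed likelihood, and $\calL$ may have any dimension.

\section{Examples}\label{sec:ex}
\subsection{Two toy examples: optimality of the conditions}
In both examples $d=q=1$, $g$ is zero on $\Theta=[-1,1]$ and infinite elsewhere, $S(z)=z$, $\Psi=1$, and the draws are exact. Assumptions H\ref{H1} to H\ref{H4} hold with $W(z)=1+z^2$.

\emph{Model A.} Take $\nu=\mathcal N(0,1)$, $\psi(\theta)=\theta$ and $\phi(\theta)=-\theta^2/2$ in \eqref{eq:latent}. The posterior is $\mathcal N(\theta,1)$, $\ell=0$ and $L=1$. Assumption H\ref{H6} and the rank condition hold.

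\emph{Model B.} For $0<h<\kappa$, take $\pi_\theta\rmd\nu=\mathcal N(-\kappa\theta,1)$ and $\nabla\phi(\theta)=(\kappa-h)\theta$. Then $\ell(\theta)=-h\theta^2/2$, $\calL=\{0\}$, and $\kappa$ is the constant of Theorem~\ref{th:general}.

\begin{proposition}\label{prop:sharp}
Let $m_n$ be constant and let $\gamma_n=\gamma_\star n^{-\alpha}$, $\delta_n=\delta_\star n^{-\beta}\in(0,1)$ for large $n$, with $\alpha,\beta\in[0,1]$.
\begin{enumerate}[(i)]
\item If $\max(\alpha,\beta)\leq1/2$ and $\gamma_n\leq1$ for large $n$, then in Model A, almost surely, $\theta_n$ visits both $-1$ and $1$ infinitely often.
\item If $\beta>0$ and $\lim_n\gamma_n/\delta_n\in(1/\kappa,+\infty]$, then in Model B with $h$ small enough, $\PP(\theta_n\to0)=0$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:sharp}. By (i) and Theorem~\ref{th:latent}, for a constant batch size and $\alpha,\beta\in[0,1]$, convergence is guaranteed on the latent variable models of full rank \emph{if and only if} $\max(\alpha,\beta)>1/2$. By (ii), the constant $1/\kappa$ of Theorem~\ref{th:general} is the best possible, and Theorem~\ref{th:latent} is false without H\ref{H6}, even for a strongly concave $\ell$.

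\subsection{Generalized linear mixed models}
Let the stacked individual effects be $Z\sim\mathcal N(X\theta,\Omega)$, with a known design $X$ and a known invertible covariance $\Omega$. Suppose that the likelihood of the data given $Z=z$ is positive, bounded and log-concave in $z$. This includes Gaussian, logistic, probit and Poisson responses. Let $g$ be a lasso penalty restricted to a closed ball.

This is a model \eqref{eq:latent} with $S(z)=z$ and $\psi(\theta)=\Omega^{-1}X\theta$, and H\ref{H6} holds. The function $\ell$ is concave by Pr\'ekopa's theorem. Since $\Psi$ is constant and $0\preceq-\nabla^2\ell\preceq X'\Omega^{-1}X$, we can take $L=\|X'\Omega^{-1}X\|$. For any sampler satisfying H\ref{H4}, Theorem~\ref{th:latent} therefore applies to
\[
\gamma_n=1/\|X'\Omega^{-1}X\|,\qquad m_n=1,\qquad\delta_n=(n+1)^{-\beta},\quad\beta\in(1/2,1].
\]
The iterates approach $\calL$. They converge if $X$ has full column rank or if the penalized estimator is unique.

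\section{Conclusion}
For latent variable models with a concave log-likelihood, the two sequences of SAPG can be tuned separately. Only the smaller one must satisfy conditions of Robbins--Monro type, and the gradient step may be constant. Other models can impose a bound on $\gamma_n/\delta_n$, whose sharp value is $1/\kappa$.

Three cases are not settled here. When the ratio is unbounded, the rank condition fails and the maximizer is not unique, we only prove convergence to the set $\calL$. The boundary case $\gamma_n/\delta_n\to1/\kappa$ of Theorem~\ref{th:general} is open. Finally, H\ref{H5} contains all the polynomial sequences \eqref{eq:old}, but not the non-monotone or logarithmically borderline sequences which \citet{FOS} also allow.

\appendix
\section{Technical lemmas}
The letters $c,C$ denote positive constants which may change from line to line. In pathwise arguments they may depend on the sample path.

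\paragraph{Facts on $p$-variation.} Let $p\in(1,2)$. Two intervals are \emph{non-overlapping} if they share at most an endpoint. The quantity $[x]_{p,I}$ is non-increasing in $p$, and $[x]^p_{p,I}$ is superadditive over non-overlapping intervals. Sequences in $\ell^p$ and sequences of bounded variation have finite $p$-variation. Applying $|s-t|^p\leq2^{p-1}\big|s|s|^{p-1}-t|t|^{p-1}\big|$ to each coordinate gives
\begin{equation}\label{eq:V}
[x]_p^p\leq C\sum_n(\|x_{n-1}\|+\|x_n\|)^{p-1}\|\Delta x_n\|.
\end{equation}
For a martingale $M$, we have $\PE[M]_p^p\leq C\sum_n\PE\|\Delta M_n\|^p$ \citep{Lep,PX}.

The inequality of \citet{Young} states that, for $I=[k,l]$,
\begin{equation}\label{eq:young}
\Big\|\sum_{k<n\leq l}(B_{n-1}-B_k)\Delta x_n\Big\|\leq C\,[B]_{p,I}[x]_{p,I}.
\end{equation}
Hence the partial sums of $\sum B_{n-1}\Delta x_n$ have $p$-variation at most $(\sup\|B\|+C[B]_p)[x]_p$. For $1/p$-H\"older paths, the Riemann sums converge to an integral which satisfies $\int_s^tB\,\rmd x=B_s(x_t-x_s)+O(|t-s|^{2/p})$. If uniformly $1/p$-H\"older discrete paths converge uniformly, on grids of vanishing mesh, then their sums converge to this integral. This follows from \eqref{eq:young} by comparison with a Riemann sum on a fixed partition.

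\begin{lemma}\label{lem:filter}
Let $Y_0=0$ and $Y_n=k_nY_{n-1}+\Delta X_n$ with $k_n\in[0,1]$. Then $[Y]_p\leq2[X]_p$ and $\sum_n(1-k_{n+1})\|Y_n\|^p\leq[X]_p^p$.
\end{lemma}
\begin{proof}
Let $\mathcal T$ be a random set which contains $0$, and contains each $n\geq1$ independently with probability $1-k_{n+1}$. Let $t(n)$ be its largest element smaller than $n$, with $t(0)=0$. By induction, $Y_n=X_n-\PE X_{t(n)}$, where the expectation is over $\mathcal T$ only. Since $t$ is non-decreasing, $[X_{t(\cdot)}]_p\leq[X]_p$, which gives the first bound. By Jensen's inequality and independence, the sum is at most $\PE\sum_{n\in\mathcal T}\|X_n-X_{t(n)}\|^p\leq[X]_p^p$.
\end{proof}

The next lemma averages over directions, like the mean width argument for steepest descent curves \citep{MP,DDDL}.
\begin{lemma}\label{lem:geom}
For $d\geq0$, $p_1>1$ and $A>0$, there is an integer $M=M(d,p_1,A)\geq2$ for which no points $z_1,\dots,z_M$ and vectors $v_1,\dots,v_M$ of $\rset^d$ satisfy
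\[
[z]_{p_1}^{p_1}\leq AM,\qquad\|v_i\|\leq1,\qquad\ps{v_i}{z_j-z_i}\geq1\quad\text{for all }i<j.
\]
\end{lemma}
\begin{proof}
For $d=0$ take $M=2$. For $d\geq1$, let $M':=M(d-1,p_1,2^{p_1+1}A)$ and $D:=\max\{1,(2AM')^{1/p_1}\}$. Suppose that such points exist with $M=2JM'$, and cut the indices into $2J$ groups of $M'$ consecutive ones. At least $J$ groups satisfy $[z]^{p_1}_{p_1}\leq2AM'$, and thus have diameter at most $D$. Consider one of them, with first index $k$.

Its vectors $v_i$ cannot all be within $1/(2D)$ of a linear hyperplane. Otherwise, with $P$ the orthogonal projection on that hyperplane, the points $2Pz_i$ and the vectors $Pv_i$ would contradict the choice of $M'$. We can therefore pick $v_{i_1},\dots,v_{i_d}$ in the group, each at distance more than $1/(2D)$ from the span of the previous ones. The set
\[
E:=v_k+\sum_{m=1}^d\big[0,(2dD)^{-1}\big]\,v_{i_m}
\]
lies in the ball of radius $2$ and has volume at least $(4dD^2)^{-d}$. For all $j>k$ we have $\ps{v_{i_m}}{z_j-z_k}\geq-D$, so $\ps{v}{z_j-z_k}\geq1/2$ for $v\in E$.

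By comparing volumes, some $v$ belongs to the sets $E$ of at least $cJ$ groups, where $c>0$ does not depend on $J$. Summing between the first indices of these groups gives $(cJ-1)/2\leq2(2AJM')^{1/p_1}$. This is false for large $J$.
\end{proof}

\paragraph{Notation for the algorithm.} In the next two lemmas and in Appendices~\ref{app:general} and~\ref{app:latent}, H\ref{H1} to H\ref{H5} are in force. We drop finitely many iterations so that every deterministic condition which holds eventually holds from $n=1$. The initial values become random, which affects nothing below. Set
\[
\xi_n:=S_n^{\mathrm{mc}}-\barS(\theta_{n-1}),\quad e_n:=S_n-\barS(\theta_{n-1}),\quad w_n:=-\Delta\theta_n+\gamma_n\Psi(\theta_{n-1})e_n.
\]
Let $b:=(a-1/2)/4$; since H\ref{H5} forces $a\leq1$, we have $b\leq1/8$. Fix $p_0\in(1,2)$ with $2bp_0>2-p_0$. Let $\tau_n:=1+\sum_{j\leq n}\delta_j\leq n+1$. Then $\tau_n\to\infty$, and $\sum_n\delta_n\tau_n^{-s}<\infty$ for $s>1$.

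\begin{lemma}\label{lem:step}
For all $\theta\in\Theta$,
\begin{align}
\gamma_n\{f(\theta_n)-f(\theta)\}&\leq\ps{w_n}{\theta_n-\theta}+\tfrac12L\gamma_n\|\Delta\theta_n\|^2,\label{eq:B1}\\
f(\theta_n)-f(\theta_{n-1})&\leq-(\gamma_n^{-1}-L/2)\|\Delta\theta_n\|^2+\psi_\star\|e_n\|\|\Delta\theta_n\|,\label{eq:B2}\\
f(\theta_n)&\leq C(\|\Delta\theta_n\|/\gamma_n+\|e_n\|).\label{eq:B3}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{eq:theta}, $w_n/\gamma_n+\nabla\ell(\theta_{n-1})$ is a subgradient of $g$ at $\theta_n$. Concavity and smoothness give $\ell(\theta)-\ell(\theta_n)\leq\ps{\nabla\ell(\theta_{n-1})}{\theta-\theta_n}+\frac L2\|\Delta\theta_n\|^2$. Adding the subgradient inequality yields \eqref{eq:B1}. Take $\theta=\theta_{n-1}$ for \eqref{eq:B2} and $\theta\in\calL$ for \eqref{eq:B3}.
\end{proof}

Call $\{c_n\}$ \emph{admissible} if $c_n=\tau_n^sc'_n$, where $s\in[0,2b]$ and $c'_n$ is deterministic, positive, non-increasing and $O(n^{-a})$. Then $c_n=O(n^{-1/2-2b})$, so $\sum_nc_n^{p_0}<\infty$. Moreover $c_n/m_n$ has bounded variation, since its positive variation is at most $\sum_nc'_n\Delta\tau_n^s\leq C\sum_n\delta_n\tau_n^{-3/2}$.

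\begin{lemma}\label{lem:noise}
Let $\{c_n\}$ be admissible. The following statements hold almost surely.
\begin{enumerate}[(i)]
\item Let $H_n$ be $\F_n$-measurable and bounded by a deterministic constant. Then $c_n\ps{H_{n-1}}{\xi_n}$ is the general term of a convergent series, up to a remainder bounded by $\zeta_n(\|\Delta\theta_n\|+\|\Delta H_n\|)$, where $\sum_n\zeta_n^2<\infty$.
\item If $\sum_n\|\Delta\theta_n\|^2<\infty$, the partial sums of $\sum c_n\xi_n$ have finite $p_0$-variation.
\item If $\delta_n=O(n^{-a})$, then $\|S_n\|\leq s_{\max}$ for all large $n$.
\end{enumerate}
In addition, $\sup_n\PE\|e_n\|^2<\infty$ and $\PE\|\Delta S_n\|^2\leq C\delta_n^2$.
\end{lemma}
\begin{proof}
The drift inequality gives $\sup_{j,n}\PE W(Z_{j,n})<\infty$. Hence $S_n^{\mathrm{mc}}$ and $S_n$ are bounded in $L^2$, which proves the last sentence. Set $W_n:=W(Z_{0,n})$. We claim that
\[
\xi_n=D_n+m_n^{-1}(R_{n-1}-R_n+R'_n),
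\]
where the $D_n$ are martingale increments bounded in $L^2$, $\|R_n\|\leq C\sqrt{W_n}$ and $\|R'_n\|\leq C\sqrt{W_n}\|\Delta\theta_n\|$.

In the unbiased case take $R=R'=0$. Otherwise we use the Poisson equation, following \citet{BMP} and \citet{FOS}. By \citet[Appendix B]{FOS}, H\ref{H4} provides functions $\hatS_\theta$ with $S-\barS(\theta)=\hatS_\theta-P_\theta\hatS_\theta$, $\sup_\theta|\hatS_\theta|_{\sqrt W}<\infty$ and $|P_\theta\hatS_\theta-P_{\theta'}\hatS_{\theta'}|_{\sqrt W}\leq C\|\theta-\theta'\|$. The claim holds with $R_n:=P_{\theta_n}\hatS_{\theta_n}(Z_{0,n})$, $R'_n:=R_n-P_{\theta_{n-1}}\hatS_{\theta_{n-1}}(Z_{0,n})$ and
\[
D_n:=\frac1{m_n}\sum_{j=1}^{m_n}\big\{\hatS_{\theta_{n-1}}(Z_{j,n-1})-P_{\theta_{n-1}}\hatS_{\theta_{n-1}}(Z_{j-1,n-1})\big\}.
\]

With $k_n:=c_n/m_n$, we obtain
\begin{multline*}
c_n\ps{H_{n-1}}{\xi_n}=c_n\ps{H_{n-1}}{D_n}-\Delta\big(k_{n+1}\ps{H_n}{R_n}\big)+(k_{n+1}-k_n)\ps{H_n}{R_n}\\+k_n\big\{\ps{\Delta H_n}{R_n}+\ps{H_{n-1}}{R'_n}\big\}.
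\end{multline*}
The first three terms have partial sums of finite $p_0$-variation. For the first, use the martingale inequality recalled above. The second is the increment of a sequence in $\ell^{p_0}$, and the third is absolutely summable. The last term is the remainder in (i), with $\zeta_n=Cc_n\sqrt{W_n}$. For (ii), take $H_n$ constant; the remainder is then summable by the Cauchy--Schwarz inequality.

For (iii), Jensen's inequality gives $P_\theta\sqrt W\leq\sqrt{\varrho W}+\sqrt{C_W}$. Summing over a batch, we get $\|S_n^{\mathrm{mc}}\|\leq s_{\max}-1+C\chi_n$, where
\[
\chi_n=D'_n+\sqrt\varrho\,\big(\sqrt{W_{n-1}}-\sqrt{W_n}\big)/m_n
\]
and the $D'_n$ are martingale increments bounded in $L^2$. As above, $\sum_n\delta_n\chi_n$ converges. By Kronecker's lemma, $\sum_{i\leq n}\delta_i\chi_i\prod_{i<j\leq n}(1-\delta_j)\to0$. Then \eqref{eq:S} gives $\limsup_n\|S_n\|\leq s_{\max}-1$.
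\end{proof}

\section{Proof of Proposition~\ref{prop:core}}\label{app:core}
Fix $1<p_1<p_0<p<2$. For $I=[k,l]$, define the size of the perturbations and the lowest sublevel set visited:
\[
\calE(I):=[(\lambda,\mu,U,U')]_{p_0,I}+\Big(\sum_{k<n\leq l}\omega_n^{p_0}\Big)^{1/p_0},\qquad\K_I:=\big\{f\leq\min_{n\in I}f(\vartheta_n)\big\}.
\]
The next lemma says that, when the perturbations are small, a displacement forces a descent, and a sublevel set once reached is almost never left.

\begin{lemma}\label{lem:local}
Let $A,\eta>0$. There are $c(A)>0$ and $c'(A,\eta)>0$ such that the following holds whenever $0<r\leq\diam\Theta$ and $I=[k,l]$ satisfies $[\vartheta]_{p,I}\leq Ar$.
\begin{enumerate}[(i)]
\item If $\calE(I)\leq c(A)r$ and $\|\vartheta_l-\vartheta_k\|\geq r$, then $\max_{n\in I}\dist(\vartheta_n,\K_I)\geq c(A)r$.
\item If $\calE(I)\leq c'(A,\eta)r$, then $\dist(\vartheta_l,\{f\leq f(\vartheta_k)\})\leq\eta r$.
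\end{enumerate}
\end{lemma}
\begin{proof}
We argue by contradiction and rescaling, a method familiar from regularity theory \citep[see][]{Simon}. Take counterexamples $(I_j,r_j)$ to (i), or to (ii), with the constant $1/j$. Then $\calE(I_j)/r_j\to0$ and $\calE(I_j)\to0$.

\emph{Step 1: limit paths.} Omitting the index $j$, set for $n\in I$
\begin{align*}
x_n&:=(\vartheta_n-\vartheta_k)/r,& y_n&:=r^{-1}\textstyle\sum_{k<i\leq n}w_i,\\
h_n&:=\big(x_n,\{\barS(\vartheta_n)-\barS(\vartheta_k)\}/r\big),& B_n&:=\big(\lambda_nI_d\ \ \mu_n\Psi(\vartheta_n)\big).
\end{align*}
By (C1) and \eqref{eq:young}, the $p$-variation of $y_n+\sum_{k<i\leq n}B_{i-1}\Delta h_i$ tends to $0$. Thus $\Xi:=(x,y,h,B)$ is bounded, has bounded $p$-variation, and its largest step tends to $0$. Since $\|x_l\|$ stays away from $0$, we have $l-k\to\infty$.

Let $\Omega_n:=[\Xi]^p_{p,[k,n]}$ and place the index $n$ at the time $\{\Omega_n+\frac{n-k}{l-k}\}/(\Omega_l+1)\in[0,1]$. The mesh tends to $0$ because $\Omega_n^{1/p}\leq\Omega_{n-1}^{1/p}+\|\Delta\Xi_n\|$. By superadditivity, the linear interpolations are uniformly $1/p$-H\"older. A subsequence converges uniformly to paths on $[0,1]$, still denoted by $(x,y,h,B)$. Write $x_{st}:=x_t-x_s$. By (C3), H\ref{H3} and $r\leq\diam\Theta$,
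\begin{equation}\label{eq:lim}
\begin{gathered}
y_{st}=-\int_s^tB\,\rmd h,\qquad\|h_{st}\|+\|B_{st}\|\leq C\|x_{st}\|,\\
\ps{B_sh_{st}}{x_{st}}\geq c_0\|x_{st}\|^2-C\|x_{st}\|^3.
\end{gathered}
\end{equation}

\emph{Step 2: limit sets.} Fix a free ultrafilter on the indices $j$ of the subsequence; limits in this step are taken along it. Given levels $\mathsf l_j\geq\min_{I_j}f(\vartheta_n)$, consider the rescaled sets $\K^j:=(\{f\leq\mathsf l_j\}-\vartheta_k)/r$. They meet a fixed ball. Hence $\dist(\cdot,\K^j)$ converges, locally uniformly, to the distance to a non-empty closed convex set $\K$. The family $\calC$ of all such limits is totally ordered by inclusion. It has two further properties.
\begin{itemize}
\item[(P1)] If $x_u\notin\K$ for some $\K\in\calC$, then there are sets of $\calC$ at an arbitrarily small positive distance from $x_u$.
\item[(P2)] If $\K\in\calC$ and $x_u\notin\K$ for all $u$ in the interior of an interval $J$, then
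\begin{equation}\label{eq:VI}
\int_s^t\ps{x_u-z}{\rmd y_u}\geq0\qquad\text{for all }z\in\K\text{ and }[s,t]\subset J.
\end{equation}
\end{itemize}
For (P1), the distance from a point to $\{f\leq\mathsf l\}$ is a convex and lower semi-continuous function of $\mathsf l\geq0$, hence a continuous one. Apply the intermediate value theorem at grid points converging to $x_u$.

For (P2), we may assume by continuity that $[s,t]$ is interior to $J$. Then $x([s,t])$ is at positive distance from $\K$. So, for $j$ in a set of the ultrafilter, all the grid points of $[s,t]$ satisfy $f(\vartheta_n)>\mathsf l_j$. Apply (C2) at the point corresponding to the projection of $z$ on $\K^j$, sum over these grid points, divide by $r^2$ and pass to the limit.

The same proof gives \eqref{eq:VI} on $J=[0,1]$ for the set $\K_{\min}$ obtained from $\mathsf l_j=\min_{I_j}f(\vartheta_n)$.

\emph{Step 3: finite length.} Suppose that \eqref{eq:VI} holds on a closed interval $J$, and that $x(J)$ lies in the affine hull $\mathsf V$ of $\K$. Let $\bar y$ be the orthogonal projection of $y$ on the direction of $\mathsf V$. For $z\in\mathsf V$, we may replace $y$ by $\bar y$ in \eqref{eq:VI}.

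We use the interior ball estimate of \citet{Tanaka} and \citet{Cepa}. The set $\K$ contains a ball of $\mathsf V$, with center $z_0$ and radius $r_0>0$. Optimizing \eqref{eq:VI} over this ball gives $r_0\|\bar y_{st}\|\leq\int_s^t\ps{x-z_0}{\rmd\bar y}$. The integral is additive, so the total variation of $\bar y$ satisfies
\begin{equation}\label{eq:ball}
r_0\operatorname{Var}_{[s,t]}\bar y\leq\int_s^t\ps{x-z_0}{\rmd\bar y}<\infty.
\end{equation}
By \eqref{eq:lim}, $c_0\|x_{st}\|\leq\|\bar y_{st}\|+C|t-s|^{2/p}$. Since $2/p>1$, the length $\Lambda_{st}$ of $x$ on $[s,t]$ is at most $c_0^{-1}\operatorname{Var}_{[s,t]}\bar y$. The integral in \eqref{eq:lim} is thus a Stieltjes integral, and
\begin{equation}\label{eq:chord}
\|\bar y_{st}\|\leq C\|x_{st}\|+C\Lambda_{st}^2,\qquad\ps{\bar y_{st}}{x_{st}}\leq-c_0\|x_{st}\|^2+C\Lambda_{st}^3.
\end{equation}
The integral in \eqref{eq:ball} is at most $C\|\bar y_{st}\|+\Lambda_{st}\operatorname{Var}_{[s,t]}\bar y$. With \eqref{eq:chord}, this gives $\Lambda_{st}\leq C\|x_{st}\|$ whenever $\Lambda_{st}$ is small.

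Now let $J_i\subset J$ be intervals shrinking to a common point $\sigma$, on which $x$ has length $\Lambda_i>0$. Let $(X^i,Y^i)$ be the path $(x-x_\sigma,\bar y-\bar y_\sigma)/\Lambda_i$ on $J_i$, parametrized on $[0,1]$ proportionally to the length of $x$. These paths are uniformly Lipschitz. We call a subsequential limit $(X,Y)$ a \emph{tangent pair}. By the estimates above,
\begin{equation}\label{eq:tangent}
X_{01}\neq0,\qquad\ps{Y_{st}}{X_{st}}\leq-c_0\|X_{st}\|^2.
\end{equation}
Moreover, if $z\in\mathsf V$ satisfies the inequality \eqref{eq:VI} on $J_i$ for all large $i$, then dividing by $\Lambda_i$ gives
\begin{equation}\label{eq:normal}
\ps{x_\sigma-z}{Y_{st}}\geq0,\qquad0\leq s\leq t\leq1.
\end{equation}

We will twice use the following fact.
\begin{itemize}
\item[(R)] If $X,Y$ are Lipschitz and, for almost every $u$, $\langle\dot Y_u,\dot X_u\rangle\leq-c_0\|\dot X_u\|^2$ and $\langle X_u-X_{u'},\dot Y_u\rangle\geq0$ for all $u'$, then $X$ is constant.
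\end{itemize}
Indeed, letting $u'\to u$ from both sides gives $\langle\dot Y_u,\dot X_u\rangle=0$.

\emph{Step 4: proof of (i).} The counterexamples give $\|x_{01}\|\geq1$ and $x([0,1])\subset\K_{\min}$. Step 3 applies with $J=[0,1]$. Parametrize $(x,\bar y)$ by the length of $x$. By \eqref{eq:chord} and \eqref{eq:VI}, this pair satisfies the assumptions of (R). So $x$ is constant, a contradiction.

\emph{Step 5: proof of (ii).} Call $(\K,s,t)$ an \emph{exit} if $\K\in\calC$, $s<t$, $x_s\in\K$ and $x_u\notin\K$ for $u\in(s,t]$. If $x_{s'}\in\K$ and $x_t\notin\K$ with $s'<t$, there is an exit $(\K,s,t)$ with $s\geq s'$. The counterexamples, with the levels $f(\vartheta_k)$, thus produce an exit. We show that none exists.

Choose an exit $(\K_1,s_1,t_1)$ with $\K_1$ of maximal dimension, and let $\mathsf V$ be its affine hull. A set $\K\in\calC$ which misses $x_u$ for some $u\in(s_1,t_1]$ is contained in $\mathsf V$. Indeed, either $\K\subset\K_1$, or $\K\supset\K_1$ has an exit and therefore the same dimension. By (P1), $x([s_1,t_1])\subset\mathsf V$. Hence Step 3 applies on $J=[s_1,t_1]$.

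Choose successively exits $(\K_i,s_i,t_i)$ with $s_i<s_{i+1}<t_{i+1}\leq t_i$, for as long as this is possible.

Suppose first that the construction never stops. Then $\sigma:=\lim_is_i$ belongs to every $(s_i,t_i]$, so $x_\sigma\neq x_{s_i}$. Take a tangent pair for $J_i=[s_i,\sigma]$. For fixed $m$, (P2) allows $z=x_{s_m}\in\K_m$ in \eqref{eq:normal}. This gives $\ps{X^m_{01}}{Y_{01}}\geq0$. Letting $m\to\infty$ along the subsequence contradicts \eqref{eq:tangent}.

Suppose now that the construction stops at $(\K,\sigma,t)$. Take a tangent pair for $J_i=[\sigma,\sigma+1/i]$. Applying \eqref{eq:VI} with $z=x_\sigma$ and dividing by $\Lambda_i^2$ gives $\langle X_u,\dot Y_u\rangle\geq0$ almost everywhere. Next let $t'\in(\sigma,t]$. A set of $\calC$ which misses $x_{t'}$ misses $x$ on all of $(\sigma,t']$, since otherwise the construction could continue. So \eqref{eq:normal} holds for every point of such a set, and by (P1) it holds for $z=x_{t'}$. Rescaling yields $\langle X_{u'},\dot Y_u\rangle\leq0$ for all $u'$ and almost every $u$. By (R), $X$ is constant, which contradicts \eqref{eq:tangent}.
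\end{proof}

\paragraph{Proof of Proposition~\ref{prop:core}.}
The \emph{increment} of an interval $[k,l]$ is $\|\vartheta_l-\vartheta_k\|$. Let $N_T(r)$ be the largest number of non-overlapping subintervals of $[0,T]$ with increment at least $r$, and let $Q_T:=\max_{r>0}r^{p_0}N_T(r)$. In any non-overlapping family in $[0,T]$, the $i$-th largest increment is at most $(Q_T/i)^{1/p_0}$. Since $p>p_0$, it suffices to prove that $Q_T$ is bounded.

Suppose that $Q_T\to\infty$. Let $r\leq\diam\Theta$ attain the maximum and set $N:=N_T(r)$, so that $N\to\infty$. Every non-overlapping family in $[0,T]$ has three properties.
\begin{enumerate}[(F1)]
\item Its $i$-th largest increment is at most $r(N/i)^{1/p_0}$.
\item At most $\frac p{p-p_0}NA^{-p_0}$ of its intervals satisfy $[\vartheta]_{p,I}>Ar$.
\item For fixed $c>0$, at most $o(N)$ of its intervals satisfy $\calE(I)>cr$.
\end{enumerate}
For (F2), each such interval has a partition whose increments, truncated at $Ar$, have $p$-th powers summing to at least $(Ar)^p$. By (F1), the total over all these intervals is at most
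\[
\int_0^\infty\min\{r(N/s)^{1/p_0},Ar\}^p\,\rmd s=\frac p{p-p_0}NA^{-p_0}(Ar)^p.
\]
For (F3), condition (C4) bounds their number by $C(cr)^{-p_0}=Cc^{-p_0}N/Q_T$.

Choose $A$ so that the bound in (F2) is $N/4$, and let $c:=c(A)$. For large $T$, at least $N/2$ of the $N$ intervals with increment at least $r$ satisfy the assumptions of Lemma~\ref{lem:local}(i). List them in increasing order as $I_1,I_2,\dots$. Pick $n_i\in I_i$ with $\dist(\vartheta_{n_i},\K_{I_i})\geq cr$, and set $z_i:=2\vartheta_{n_i}/(cr)$. By (F1),
\[
[z]_{p_1}^{p_1}\leq(2/c)^{p_1}\sum_{i\leq N}(N/i)^{p_1/p_0}\leq A_1N,
\]
where $A_1$ does not depend on $T$.

Let $M:=M(d,p_1,16A_1)$. Choose $A'$ so that the bound in (F2) is $N/(16M)$, and let $c':=c'(A',c/2)$. Form at least $N/(4M)$ groups of $M$ consecutive intervals $I_i$, and let $\hat I$ denote the smallest interval containing a group. At most $N/(16M)$ groups have $[z]_{p_1}^{p_1}>16A_1M$. At most $N/(16M)$ have $[\vartheta]_{p,\hat I}>A'r$, and $o(N)$ have $\calE(\hat I)>c'r$. So for large $T$ some group has none of these defects.

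Let $i<j$ belong to this group. Apply Lemma~\ref{lem:local}(ii) between a minimizer of $f(\vartheta_n)$ on $I_i$ and $n_j$. It gives $\dist(\vartheta_{n_j},\K_{I_i})\leq cr/2$. Let $v_i$ be the unit vector pointing from $\vartheta_{n_i}$ to its projection on $\K_{I_i}$. By convexity, $\ps{v_i}{\theta-\vartheta_{n_i}}\geq cr$ for $\theta\in\K_{I_i}$. Hence $\ps{v_i}{z_j-z_i}\geq1$, which contradicts Lemma~\ref{lem:geom}.\qed

\section{Proof of Theorem~\ref{th:general}}\label{app:general}
Set $\varepsilon_n:=\gamma_n/\delta_n$ and $d_n:=\|\Delta\theta_n\|/\gamma_n$. Here $\gamma_n=O(n^{-a})$. We may assume that $\kappa\varepsilon_n\leq\rho^2$ and $(L+\kappa)\gamma_n\leq1-\rho$ for some $\rho\in(0,1)$ and all $n$.

We split the error into a noise and a lag. Let $u_0:=0$, $u_n:=(1-\delta_n)u_{n-1}+\delta_n\xi_n$ and $v_n:=S_n-u_n-\barS(\theta_n)$. Then
\begin{equation}\label{eq:uv}
e_n=u_n+(1-\delta_n)v_{n-1},\qquad v_n=(1-\delta_n)v_{n-1}-\Delta\barS(\theta_n).
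\end{equation}
The sequence $v_n$ is bounded, because $S_n-u_n$ is a convex combination of $S_0$ and of values of $\barS$.

\paragraph{The noise.} By \eqref{eq:B2}, $\|\Delta\theta_n\|^2\leq4\gamma_n\{f(\theta_{n-1})-f(\theta_n)\}+C\gamma_n^2\|e_n\|^2$. Since $\gamma_n$ is non-increasing and $f\geq0$, we get $\sum_n\|\Delta\theta_n\|^2<\infty$. So Lemma~\ref{lem:noise}(ii) applies.

The sequence $Y_n:=\tau_n^b\varepsilon_nu_n$ satisfies $Y_n=k_nY_{n-1}+\tau_n^b\gamma_n\xi_n$ with $0\leq k_n\leq(1+\delta_n/2)(1-\delta_n)\leq1-\delta_n/2$. By Lemma~\ref{lem:filter}, it is bounded and $\sum_n\delta_{n+1}\|Y_n\|^{p_0}<\infty$. As $\delta_n$ is non-increasing,
\begin{equation}\label{eq:u}
\sum_n\tau_n^{2b}\varepsilon_n\gamma_n\|u_n\|^2=\sum_n\delta_n\|Y_n\|^2<\infty.
\end{equation}
Next let $\hat\varepsilon_n:=\sum_{j>n}\gamma_j\prod_{n<i<j}(1-\delta_i)$. It is an average of the $\varepsilon_j$ for $j>n$, so $\hat\varepsilon_n\leq\varepsilon_n$ and $\hat\varepsilon_{n-1}=\gamma_n+(1-\delta_n)\hat\varepsilon_n\geq\hat\varepsilon_n$. A direct computation gives
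\[
\gamma_nu_n=(1-\delta_n)\{\hat\varepsilon_n\delta_n\xi_n-\Delta(\hat\varepsilon_nu_n)\}+\gamma_n\delta_n\xi_n.
\]
The sequences $\hat\varepsilon_n\delta_n$ and $\gamma_n\delta_n$ are admissible, and Lemma~\ref{lem:filter} applies to $\hat\varepsilon_nu_n$. With \eqref{eq:young}, the partial sums of $\sum\gamma_nu_n$ therefore have finite $p_0$-variation.

\paragraph{The lag.} As in \citet{WFL} and \citet{GRW}, we add a tracking error to the objective. Set $z_n:=\psi_\star\|v_n\|$, $V_n:=f(\theta_n)+z_n^2/(2\kappa)$ and $\bar z_n:=(1-\delta_n/2)^{1/2}z_{n-1}\geq(1-\delta_n)z_{n-1}$. By \eqref{eq:uv}, $z_n\leq(1-\delta_n)z_{n-1}+\kappa\gamma_nd_n$. Together with \eqref{eq:B2}, this gives
\[
\frac{\Delta V_n}{\gamma_n}\leq-\Big(1-\frac{(L+\kappa)\gamma_n}2\Big)d_n^2+2d_n\bar z_n-\frac{\bar z_n^2}{\kappa\varepsilon_n}+\psi_\star d_n\|u_n\|.
\]
Since $2d_n\bar z_n\leq\rho d_n^2+\bar z_n^2/\rho$ and $\kappa\varepsilon_n\leq\rho^2$,
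\begin{equation}\label{eq:energy1}
\Delta V_n\leq-c\gamma_n(d_n^2+z_{n-1}^2)+C\gamma_n\|u_n\|^2.
\end{equation}
Let $a_n:=\tau_n^{2b}\varepsilon_n$, so that $a_{n+1}-a_n\leq\gamma_n\tau_n^{2b-1}$. By \eqref{eq:B3} and the boundedness of $z_n$, we have $V_n\leq C(d_n+z_{n-1}+\|u_n\|)$. Hence, with the constant $c$ of \eqref{eq:energy1},
\[
(a_{n+1}-a_n)V_n\leq\tfrac c2a_n\gamma_n(d_n^2+z_{n-1}^2+\|u_n\|^2)+C\delta_n\tau_n^{2b-2}.
\]
Add $a_n$ times \eqref{eq:energy1}, sum over $n$ and use \eqref{eq:u}. We obtain $\sum_n\tau_n^{2b}\delta_n(\varepsilon_nd_n)^2<\infty$. H\"older's inequality and $2bp_0>2-p_0$ then give
\[
\sum_n\|\Delta\theta_n\|^{p_0}\leq\sum_n\delta_n(\varepsilon_nd_n)^{p_0}<\infty.
\]
By \eqref{eq:uv} and convexity, $\|v_n\|^{p_0}\leq(1-\delta_n)\|v_{n-1}\|^{p_0}+\delta_n(L_S\varepsilon_nd_n)^{p_0}$. Thus $\sum_n\delta_n\|v_{n-1}\|^{p_0}<\infty$, and \eqref{eq:V} yields
\[
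[v]_{p_0}^{p_0}\leq C\sum_n\delta_n(\|v_{n-1}\|+\varepsilon_nd_n)^{p_0}<\infty.
\]

\paragraph{Conclusion.} Let $\mu_{n-1}:=\varepsilon_n-\gamma_n$, a sequence of bounded variation in $[0,\rho^2/\kappa]$. By \eqref{eq:uv},
\[
\gamma_ne_n=-\mu_{n-1}\Delta\barS(\theta_n)+\Delta U_n,\qquad\Delta U_n:=\gamma_nu_n-\mu_{n-1}\Delta v_n,
\]
and $[U]_{p_0}<\infty$ by the above. Proposition~\ref{prop:core} applies with $\vartheta_n=\theta_n$, $\lambda_n=1$, $U'=0$, $\omega_n=\|\Delta\theta_n\|$ and $c_0=1-\rho^2$; condition (C2) follows from \eqref{eq:B1}. So $[\theta]_p<\infty$ for some $p<2$, and $\theta_n$ has a limit $\theta_\infty$.

By (C1) and \eqref{eq:young}, the partial sums of $\sum w_n$ have finite $p$-variation, and those of $\sum\ps{w_n}{\theta_n-\theta}$ are bounded. Summing \eqref{eq:B1} with $\theta\in\calL$ gives $\sum_n\gamma_nf(\theta_n)<\infty$. Hence $\liminf_nf(\theta_n)=0$, and $f(\theta_\infty)=0$ by lower semi-continuity.\qed

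\section{Proof of Theorem~\ref{th:latent}}\label{app:latent}
If $\gamma_n/\delta_n\to0$, Theorem~\ref{th:general} applies. We therefore assume that $r_n:=\delta_n/\gamma_n$ is monotone and bounded. Then $\delta_n=O(n^{-a})$, and $\sum_n\tau_n^{2b}\|\Delta S_n\|^2<\infty$ almost surely by Lemma~\ref{lem:noise}. Set $\tilde e_n:=S_n-\barS(\theta_n)$, so that
\begin{equation}\label{eq:etilde}
\Delta S_n=\delta_n(\xi_n-\tilde e_{n-1}),\qquad e_n=\tilde e_{n-1}+\Delta S_n,\qquad\tilde e_n=e_n-\Delta\barS(\theta_n).
\end{equation}

\paragraph{A Lyapunov function for all ratios.} We use the free energy of \citet{NH}, truncated so that it is smooth for every value of $S_n$. Let $\mathsf N$ be a compact convex neighborhood of the closure of $\psi(\Theta)$, contained in the interior of $\{\A<\infty\}$. On $\mathsf N$, the function $\A$ is smooth and its Hessian is a covariance matrix of $S$, which is positive definite by H\ref{H6}; moreover $\barS=\nabla\A\circ\psi$ \citep[see][Chapter 2]{Brown}. Define
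\[
\Phi(s):=\max_{\eta\in\mathsf N}\{\ps s\eta-\A(\eta)\},\qquad\mathcal K(s,\theta):=\Phi(s)+\A(\psi(\theta))-\ps s{\psi(\theta)}.
\]
As the conjugate of a strongly convex function, $\Phi$ is convex with a Lipschitz gradient, which takes its values in $\mathsf N$. We have $\mathcal K\geq0$ and $\mathcal K(\barS(\theta),\theta)=0$. For $\|s\|\leq s_{\max}$ and $\theta\in\Theta$,
\begin{equation}\label{eq:K}
c\|s-\barS(\theta)\|^2\leq\mathcal K(s,\theta)\leq C\|s-\barS(\theta)\|.
\end{equation}
The upper bound holds because $\nabla\Phi$ is bounded. For the lower bound, take $\eta=\psi(\theta)+t\{s-\barS(\theta)\}$ with a small fixed $t>0$.

Let $V_n:=f(\theta_n)+\mathcal K(S_n,\theta_n)$ and $H_n:=\nabla\Phi(S_n)-\psi(\theta_n)$. The sequence $H_n$ is bounded by a deterministic constant, and $\|\Delta H_n\|\leq C(\|\Delta S_n\|+\|\Delta\theta_n\|)$. By Lemma~\ref{lem:noise}(iii), we may consider $n$ so large that $\|S_{n-1}\|$ and $\|S_n\|$ are at most $s_{\max}$.

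Up to an additive constant, $f+\mathcal K(S_n,\cdot)$ equals $g-\phi-\ps{S_n}\psi$. The update \eqref{eq:theta} is an exact proximal-gradient step for this function, with $\gamma_n\leq1/L$. It therefore decreases it by at least $\|\Delta\theta_n\|^2/(2\gamma_n)$. Next, by smoothness and convexity of $\Phi$,
\begin{gather*}
\mathcal K(S_n,\theta_{n-1})-\mathcal K(S_{n-1},\theta_{n-1})\leq\ps{H_{n-1}}{\Delta S_n}+C\|\Delta S_n\|^2,\\
\ps{H_{n-1}}{\tilde e_{n-1}}\geq\mathcal K(S_{n-1},\theta_{n-1}).
\end{gather*}
With $G_n:=\|\Delta\theta_n\|^2/\gamma_n+\delta_n\|\tilde e_{n-1}\|^2$, it follows from \eqref{eq:etilde} and \eqref{eq:K} that
\begin{equation}\label{eq:energy2}
\Delta V_n\leq-cG_n+\delta_n\ps{H_{n-1}}{\xi_n}+C\|\Delta S_n\|^2.
\end{equation}

\paragraph{Convergence to $\calL$.} Apply Lemma~\ref{lem:noise}(i) with $c_n=\delta_n$. Its remainder is at most $\frac c2G_n+C(\zeta_n^2+\|\Delta S_n\|^2)$, so the dissipation in \eqref{eq:energy2} absorbs the MCMC bias. Summing gives $\sum_nG_n<\infty$, and in particular $\sum_n\|\Delta\theta_n\|^2<\infty$. By Lemma~\ref{lem:noise} again, $\sum_n\tau_n^{2b}\delta_n\ps{H_{n-1}}{\xi_n}$ converges, and $M_n:=\sum_{j\leq n}\delta_j\xi_j$ has finite $p_0$-variation.

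By \eqref{eq:B3}, \eqref{eq:etilde} and \eqref{eq:K}, $V_n\leq C(\|\Delta\theta_n\|/\gamma_n+\|\tilde e_{n-1}\|+\|\Delta S_n\|)$. Since $r_n$ is bounded, $\sum_n\delta_nV_n^2<\infty$. By the Cauchy--Schwarz inequality and $b\leq1/8$,
\[
\sum_n(\tau_{n+1}^{2b}-\tau_n^{2b})V_n\leq\sum_n\delta_n\tau_n^{2b-1}V_n<\infty.
\]
Multiplying \eqref{eq:energy2} by $\tau_n^{2b}$ and summing now gives
\begin{equation}\label{eq:weighted}
\sup_n\tau_n^{2b}V_n<\infty,\qquad\sum_n\tau_n^{2b}(G_n+\|\Delta S_n\|^2)<\infty.
\end{equation}
Hence $\tilde e_n\to0$ and $f(\theta_n)\to0$. The sublevel sets of $f$ are compact, so $\dist(\theta_n,\calL)\to0$. This proves the first claim and case c).

\paragraph{Block averages.} In cases a) and b), we apply Proposition~\ref{prop:core} to averages of the iterates, which removes their fast motion. Cut the indices into blocks $\mathsf B_k=(n_{k-1},n_k]$ with $T_k:=\sum_{\mathsf B_k}\delta_n\in[1,2]$. Set
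\[
\vartheta_k:=\frac1{T_k}\sum_{\mathsf B_k}\delta_n\theta_n,\qquad\sigma_k^2:=\sum_{\mathsf B_k}(G_n+\|\Delta S_n\|^2)+[M]^2_{p_0,[n_{k-1},n_k]},
\]
and $\bar\sigma_k:=\sigma_{k-1}+\sigma_k$. Since $\tau_n\geq k$ on $\mathsf B_k$, \eqref{eq:weighted} and H\"older's inequality give $\sum_k\sigma_k^{p_0}<\infty$. By \eqref{eq:etilde},
\begin{equation}\label{eq:block}
\max_{n,n'\in[n_{k-1},n_k]}\|S_n-S_{n'}\|\leq C\sigma_k,\qquad\sum_{\mathsf B_k}\delta_n(\|e_n\|^2+\|\tilde e_n\|^2)\leq C\sigma_k^2.
\end{equation}
As $r_n$ is monotone and bounded, $r_{n_k}\leq Cr_n$ on $\mathsf B_k$. Therefore
\begin{equation}\label{eq:length}
\sum_{\mathsf B_k}\|\Delta\theta_n\|\leq\sigma_k\Big(\sum_{\mathsf B_k}\gamma_n\Big)^{1/2}\leq C\sigma_k\,r_{n_k}^{-1/2}.
\end{equation}

We claim that for large $k$ and $n,n'\in\mathsf B_{k-1}\cup\mathsf B_k$,
\begin{equation}\label{eq:close}
\|\theta_n-\theta_{n'}\|\leq C(\|\tilde e_n\|+\|\tilde e_{n'}\|+\bar\sigma_k).
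\end{equation}
In case a), $\inf_nr_n>0$ and this follows from \eqref{eq:length}. For case b), the strong convexity of $\A$ gives
\begin{equation}\label{eq:mono}
\ps{\barS(\theta')-\barS(\theta)}{\psi(\theta')-\psi(\theta)}\geq c\|\psi(\theta')-\psi(\theta)\|^2,
\end{equation}
and $\psi(\theta')-\psi(\theta)=\Psi(\theta)'(\theta'-\theta)+O(\|\theta'-\theta\|^2)$. By the rank condition and the compactness of $\calL$, there is $\epsilon>0$ such that $\|\barS(\theta')-\barS(\theta)\|\geq c\|\theta'-\theta\|$ when $\dist(\theta,\calL)\leq\epsilon$ and $\|\theta'-\theta\|\leq\epsilon$. By \eqref{eq:block}, $\|\barS(\theta_n)-\barS(\theta_{n'})\|$ is bounded by the right-hand side of \eqref{eq:close}, which tends to $0$. Since $\Delta\theta_n\to0$, for large $k$ the iterates of the two blocks never reach the distance $\epsilon/2$ from the first of them. The lower bound thus applies to every pair, which proves \eqref{eq:close}.

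Averaging \eqref{eq:close} and using \eqref{eq:block}, we get $\max_{\mathsf B_k}\|\theta_n-\vartheta_k\|\to0$ and
\begin{equation}\label{eq:avg}
\begin{gathered}
\sum_{\mathsf B_k}\delta_n\big(\|\theta_n-\vartheta_k\|^2+\|\theta_{n-1}-\vartheta_{k-1}\|^2\big)\leq C\bar\sigma_k^2,\\
\|\Delta\vartheta_k\|+\|S_{n_k}-\barS(\vartheta_k)\|\leq C\bar\sigma_k.
\end{gathered}
\end{equation}
It remains to prove that $\vartheta_k$ converges.

\paragraph{Checking (C1) to (C4).} We apply Proposition~\ref{prop:core}, from a large index $k$ on, with $\lambda_k:=r_{n_k}$, $\mu_k:=1$, $\omega_k:=C\bar\sigma_k$ and the vectors
\[
\bar w_k:=\sum_{\mathsf B_k}r_nw_n=-\sum_{\mathsf B_k}r_n\Delta\theta_n+\sum_{\mathsf B_k}\delta_n\Psi(\theta_{n-1})e_n.
\]
Summation by parts and the boundedness of $\Theta$ give
\[
\sum_{\mathsf B_k}r_n\Delta\theta_n=\lambda_{k-1}\Delta\vartheta_k+\Delta\big(\lambda_k\{\theta_{n_k}-\vartheta_k\}\big)+O(|\Delta\lambda_k|),
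\]
and $\lambda_k\|\theta_{n_k}-\vartheta_k\|\leq C\sigma_k$ by \eqref{eq:length}. By \eqref{eq:block} and \eqref{eq:avg}, replacing $\Psi(\theta_{n-1})$ with $\Psi(\vartheta_{k-1})$ in $\bar w_k$ costs $O(\bar\sigma_k^2)$. We collect these three error terms in $\Delta U'_k$; then $[U']_{p_0}<\infty$. By \eqref{eq:etilde}, $\sum_{\mathsf B_k}\delta_ne_n=-\Delta\barS(\vartheta_k)+\Delta U_k$, with
\[
U_k:=M_{n_k}-\{S_{n_k}-\barS(\vartheta_k)\}+\sum_{n\leq n_k}\delta_n\Delta S_n.
\]
The second term is in $\ell^{p_0}$ and the series converges absolutely, so $[U]_{p_0}<\infty$. This proves (C1) and (C4).

For (C2), multiply \eqref{eq:B1} by $r_n$, sum over $\mathsf B_k$ and use the convexity of $f$:
\[
T_k\{f(\vartheta_k)-f(\theta)\}\leq\ps{\bar w_k}{\vartheta_k-\theta}+\sum_{\mathsf B_k}r_n\ps{w_n}{\theta_n-\vartheta_k}+C\sigma_k^2.
\]
We have $\sum_{\mathsf B_k}r_n^2\|w_n\|^2/\delta_n\leq C\sigma_k^2$. By \eqref{eq:avg} and the Cauchy--Schwarz inequality, the middle sum is at most $C\bar\sigma_k^2$, as required.

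For (C3), let $x:=\theta-\vartheta_k$. By \eqref{eq:mono} and the expansion of $\psi$,
\[
\ps{\Psi(\vartheta_k)\{\barS(\theta)-\barS(\vartheta_k)\}}{x}\geq c\|\Psi(\vartheta_k)'x\|^2-C\|x\|^3.
\]
In case a), $\inf_k\lambda_k>0$. In case b), $\dist(\vartheta_k,\calL)\to0$, so $\|\Psi(\vartheta_k)'x\|\geq c\|x\|$ for large $k$. Either way (C3) holds.

Hence $\vartheta_k$ converges, and so does $\theta_n$. The limit belongs to the closed set $\calL$.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
In both models the $\xi_n$ are i.i.d.\ centered Gaussian variables. For a large $k$, let $(\theta'_n,S'_n)_{n\geq k}$ be the linear recursion obtained by removing the projection on $[-1,1]$, with the same $\xi_n$ and started from $(\theta_k,S_k)$.

\paragraph{Model A.} Let $\Omega_k:=\{\theta_n<1\text{ for all }n\geq k\}$. On this event, for $n>k$,
\[
S_n=(1-\delta_n)S_{n-1}+\delta_n(\theta_{n-1}+\xi_n),\qquad\theta_n\geq(1-\gamma_n)\theta_{n-1}+\gamma_nS_n.
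\]
By induction, $1>\theta_n\geq\theta'_n\geq\min(\theta_k,S_k)+\Gamma_n$, where $\Gamma_n$ is the contribution of $\xi_{k+1},\dots,\xi_n$ to $\theta'_n$. It is centered Gaussian and independent of $\F_k$. For $k<i\leq n/2$, the coefficient of $\xi_i$ in $\Gamma_n$ is
\begin{align*}
\delta_i\sum_{j=i}^n\gamma_j\prod_{i\leq l<j}(1-\gamma_l)(1-\delta_{l+1})&\geq\delta_i\gamma_{2i}\sum_{l=0}^i\{(1-\gamma_i)(1-\delta_i)\}^l\\
&\geq c\min(\gamma_i,\delta_i).
\end{align*}
Since $\max(\alpha,\beta)\leq1/2$, the variance of $\Gamma_n$ tends to infinity. Hence $\PP(\Omega_k\vert\F_k)\leq1/2$ for all large $k$. For fixed $j$ we have $\Omega_j\subset\Omega_k$ when $k\geq j$, so L\'evy's zero-one law gives $\PP(\Omega_j)=0$. Thus $\theta_n=1$ infinitely often, and by symmetry $\theta_n=-1$ infinitely often.

\paragraph{Model B.} Choose $h$ such that $\lim_n(\kappa-h)\gamma_n/\delta_n>1$. The linear recursion is
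\[
S'_n=(1-\delta_n)S'_{n-1}+\delta_n(\xi_n-\kappa\theta'_{n-1}),\qquad\theta'_n=\{1+(\kappa-h)\gamma_n\}\theta'_{n-1}+\gamma_nS'_n.
\]
Its one-step matrix has determinant $(1-\delta_n)\{1+(\kappa-h)\gamma_n\}$, which is at least $1$ for large $n$ because $\delta_n\to0$. Given $\F_k$, the pair $(\theta'_n,S'_n)$ is Gaussian. It is non-degenerate at $n=k+2$, since $\theta'_n-\gamma_nS'_n$ depends on $\xi_{k+1}$ only, with a non-zero coefficient, while $S'_n$ depends on $\xi_{k+2}$. Afterwards the determinant of its covariance does not decrease. Its density is therefore bounded, uniformly in $n\geq k+2$, by a deterministic constant.

Let $\Omega'_k:=\{\theta_n\to0\text{ and }|\theta_n|<1\text{ for all }n\geq k\}$, and define $u_n$ as in Appendix~\ref{app:general}. On $\Omega'_k$ the two recursions coincide and $S_n-u_n\to0$, because $\sum_n\delta_n=\infty$. Moreover $u_n\to0$ in $L^2$. Hence, for every $\epsilon>0$,
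\[
\PP(\Omega'_k)\leq\liminf_n\PP(|\theta'_n|\leq\epsilon,\ |S'_n|\leq\epsilon)\leq C\epsilon^2.
\]
So $\PP(\Omega'_k)=0$ for all large $k$, and $\PP(\theta_n\to0)=0$.\qed

\end{document}
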